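\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{tcolorbox}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtcolorbox{result}{colback=green!8!white,colframe=black}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\begin{document}
\title{A Short Proof that Self-Distillation Amplifies Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In self-distillation, a model is repeatedly retrained on its own predictions. Mobahi, Farajtabar and Bartlett proved that, for regression in a Hilbert space with a fixed loss tolerance, this concentrates the solution on fewer and fewer basis functions. The hard part of their proof is a nonlinear recurrence, which they analyze to show that the solution does not collapse to zero too early. We give a self-contained proof in which the triangle inequality replaces that analysis. It yields the same sparsification bound and multiplies the guaranteed number of rounds by the condition number of the Gram matrix. The new count is attained for every Gram matrix. The same argument shows that the sparsity reached just before collapse grows without bound as the tolerance tends to zero.
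\end{abstract}

\section{Introduction}

\paragraph{Self-Distillation.} Knowledge distillation trains a student model on the outputs of a teacher \cite{hinton}. The student can outperform the teacher even when the two have the same architecture and see the same inputs \cite{furlanello}. Mobahi, Farajtabar and Bartlett \cite{mfb} explained this as a form of regularization. In their model, each round returns the function of least norm that fits the previous predictions within a tolerance $\epsilon$. Their main theorem \cite[Theorem~5]{mfb} says that, for an explicit number of rounds, the weight of a basis function with a smaller eigenvalue decays geometrically relative to that of one with a larger eigenvalue.

\paragraph{Extensions.} Borup and Andersen \cite{borup} mix the original labels into each round. Their main results use a fixed ridge parameter, for which pure self-distillation gives an exact geometric ratio, and their supplement carries some results over to the constrained setting. Later work studies the risk of repeated self-distillation \cite{pareek}, optimal mixing weights \cite{dang}, and optimality among spectral shrinkage estimators \cite{lecoiu}. Two difficulties are particular to a fixed tolerance: the ridge parameter changes implicitly in each round, and the solution becomes zero after finitely many rounds. We know of no proof of the theorem of \cite{mfb} that is simpler than the original.

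\paragraph{Optimization over Balls.} A round of self-distillation minimizes a convex function over a ball centered at the current labels. Such iterations are known in optimization as ball-proximal methods \cite{carmon,gruntkowska,richtarik}. It is known there that they terminate \cite[Theorem~8.1]{gruntkowska}, and that a step reduces the distance to the optimum by at most the radius \cite[eq.~(37)]{richtarik}. The second fact is the triangle inequality that we use. No result from these papers is assumed below.

\paragraph{Contributions.} To rule out early collapse, the proof in \cite{mfb} bounds the ridge parameter from both sides and derives a nonlinear recurrence for the norm of the labels. It then linearizes the recurrence by convexity, solves the linearized version, writes the crossing time as a quotient of logarithms, and bounds that quotient \cite[Propositions~3 and~4]{mfb}. We show that {\bf all of these steps can be removed}. The loss constraint itself says that the labels of $K$ training points move by at most $\sqrt{K\epsilon}$ per round, so their norm drops by at most that much. This also {\bf removes the condition number} from the theorem.

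What we keep from \cite{mfb} is the lower bound on the ridge parameter and the closing step, which multiplies the ratios of the individual rounds. We check the classical formula for a single fit by expanding two squares, so KKT conditions, the calculus of variations and the representer theorem are not needed. We also reduce the second theorem of that paper \cite[Theorem~6]{mfb} to one integral, and add a stronger bound for the last round before collapse.

\paragraph{Organization.} Section~\ref{sec:setup} treats a single fit, Section~\ref{sec:sd} iterates it, and Section~\ref{sec:example} solves an extremal example. Proofs are collected in the appendix. The complete proof of the main theorem consists of Proposition~\ref{prop:fit}, inequality (\ref{eq:c}), Proposition~\ref{prop:rounds} and Theorem~\ref{thm:main}.

\section{Problem Setup}
\label{sec:setup}

We follow the notation of \cite{mfb}. The training inputs are $\bs{x}_1,\dots,\bs{x}_K\in\mathcal{X}$ and their labels form a vector $\bs{y}\in\mathbb{R}^K$. For a function $f$, the bold letter $\bs{f}$ denotes the vector $(f(\bs{x}_1),\dots,f(\bs{x}_K))$. The norm $\|\cdot\|$ is Euclidean.

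The models form a real vector space $\mathcal{F}$ of functions on $\mathcal{X}$ with an inner product, and the regularizer is $R(f)\triangleq\langle f,f\rangle$. There are functions $g(\cdot,\bs{x}_k)\in\mathcal{F}$ such that\footnote{In \cite{mfb} the inner product is $\langle f,h\rangle=\iint u(\bs{x},\bs{x}')f(\bs{x})h(\bs{x}')\,d\bs{x}\,d\bs{x}'$ and $g$ is the Green's function, defined by $\int u(\bs{x},\bs{x}')g(\bs{x}',\bs{x}_k)\,d\bs{x}'=\delta(\bs{x}-\bs{x}_k)$. Integrating this definition against $f$ gives (\ref{eq:green}).}
\begin{equation}
\label{eq:green}
\langle f,\,g(\cdot,\bs{x}_k)\rangle=f(\bs{x}_k)\qquad\text{for all } f\in\mathcal{F}.
\end{equation}
Put $\bs{G}[j,k]\triangleq\frac1K g(\bs{x}_j,\bs{x}_k)$ and $\bs{g}_{\bs{x}}[k]\triangleq\frac1K g(\bs{x},\bs{x}_k)$. As in \cite{mfb}, the Gram matrix $\bs{G}$ is taken to be positive definite. Write $\bs{G}=\bs{V}^T\bs{D}\bs{V}$, with $\bs{V}$ orthogonal and $\bs{D}=\operatorname{diag}(d_1,\dots,d_K)$, and let $\kappa\triangleq d_{\max}/d_{\min}$.

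Training minimizes $R$ subject to a mean squared error of at most $\epsilon>0$. With $\rho\triangleq\sqrt{K\epsilon}$, this reads
\begin{equation}
\label{eq:problem}
f^*\triangleq\arg\min_{f\in\mathcal{F}}R(f)\quad\text{s.t.}\quad\|\bs{f}-\bs{y}\|\le\rho .
\end{equation}

\subsection{Closed Form of the Solution}

If $\|\bs{y}\|\le\rho$, the zero function is feasible and so $f^*=0$. This is called \emph{collapse}. Otherwise the solution is a ridge regression whose residual has norm exactly $\rho$. This fact is classical \cite{morozov,reinsch}, and we prove it in Appendix~\ref{app:fit}.

\begin{result}
\begin{proposition}
\label{prop:fit}
If $\|\bs{y}\|>\rho$, exactly one $c>0$ satisfies
\begin{equation}
\label{eq:residual}
\|c\,(c\bs{I}+\bs{G})^{-1}\bs{y}\|=\rho ,
\end{equation}
and the unique solution of (\ref{eq:problem}) is $f^*(\bs{x})=\bs{g}_{\bs{x}}^T(c\bs{I}+\bs{G})^{-1}\bs{y}$.
\end{proposition}
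\end{result}

\subsection{One Bound on the Multiplier}

The matrix in (\ref{eq:residual}) has operator norm $c/(c+d_{\min})$. Hence $\rho\le\|\bs{y}\|\,c/(c+d_{\min})$, that is,
\begin{equation}
\label{eq:c}
\frac{d_{\min}}{c}\le\frac{\|\bs{y}\|}{\rho}-1 .
\end{equation}

\section{Self-Distillation}
\label{sec:sd}

Let $\bs{y}_0$ be the original labels. Round $i=0,1,\dots$ solves (\ref{eq:problem}) with labels $\bs{y}_i$, obtains $f_i^*$, and passes on the predictions $\bs{y}_{i+1}\triangleq\bs{f}_i^*$. Define
\[
r_i\triangleq\frac{\|\bs{y}_i\|}{\sqrt{K\epsilon}},\qquad T\triangleq\inf\{i : r_i\le1\},
\]
and assume throughout that $r_0>1$. Thus $T$ counts the rounds before collapse. For now we allow $T=\infty$.

For $i<T$, let $c_i$ be the multiplier of round $i$, and define the diagonal matrices
\[
\bs{A}_i\triangleq\bs{D}(c_i\bs{I}+\bs{D})^{-1},\qquad \bs{B}_i\triangleq\bs{A}_0\bs{A}_1\cdots\bs{A}_i,\qquad \bs{B}_{-1}\triangleq\bs{I}.
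\]
Proposition~\ref{prop:fit} gives
\begin{equation}
\label{eq:step}
\bs{y}_{i+1}=\bs{V}^T\bs{A}_i\bs{V}\bs{y}_i ,\qquad\text{and hence}\qquad
f_i^*(\bs{x})=(\bs{D}^{-1}\bs{V}\bs{g}_{\bs{x}})^T\,\bs{B}_i\,\bs{V}\bs{y}_0 .
\end{equation}
Every round therefore uses the same $K$ basis functions, the entries of $\bs{D}^{-1}\bs{V}\bs{g}_{\bs{x}}$. Only their weights $\bs{B}_i[k,k]$ change.

\subsection{Number of Rounds Before Collapse}

The constraint in (\ref{eq:problem}) says that $\|\bs{y}_{i+1}-\bs{y}_i\|\le\rho$. The labels must reach the ball of radius $\rho$ in steps of length at most $\rho$, which gives the following count.

\begin{result}
\begin{proposition}
\label{prop:rounds}
For $i<T$ we have $r_i-1\le r_{i+1}\le r_i$. Consequently $T\ge r_0-1$.
\end{proposition}
\end{result}

The count guaranteed by \cite[Proposition~4]{mfb} is $\underline{t}\triangleq(r_0-1)/\kappa$.

\subsection{Sparsification of the Basis}

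By (\ref{eq:c}) and Proposition~\ref{prop:rounds}, every multiplier is at least $d_{\min}/(r_0-1)$. Each round therefore separates the weights by a definite factor.

\begin{result}
\begin{theorem}
\label{thm:main}
Suppose $\|\bs{y}_0\|>\sqrt{K\epsilon}$ and $d_k>d_j$. For every integer $0\le t\le T$, and in particular for every integer $0\le t\le\frac{\|\bs{y}_0\|}{\sqrt{K\epsilon}}-1$,
\begin{equation}
\label{eq:main}
\frac{\bs{B}_{t-1}[k,k]}{\bs{B}_{t-1}[j,j]}\ge
\left(\frac{\frac{\|\bs{y}_0\|}{\sqrt{K\epsilon}}-1+\frac{d_{\min}}{d_j}}{\frac{\|\bs{y}_0\|}{\sqrt{K\epsilon}}-1+\frac{d_{\min}}{d_k}}\right)^{t}.
\end{equation}
\end{theorem}
\end{result}

Theorem~5 of \cite{mfb} is inequality (\ref{eq:main}) for $t\le\underline{t}$. Since $\kappa\ge1$, it is contained in Theorem~\ref{thm:main}.

\subsection{Near Interpolation Regime}

Suppose $\kappa>1$, and abbreviate $a_k\triangleq d_{\min}/d_k\in(0,1]$. The \emph{sparsity index} of \cite{mfb} is the smallest right-hand side of (\ref{eq:main}), evaluated at the real number $t=\underline{t}$:
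\[
S\triangleq\min_{d_k>d_j}\left(\frac{r_0-1+a_j}{r_0-1+a_k}\right)^{(r_0-1)/\kappa}.
\]

\begin{result}
\begin{theorem}
\label{thm:index}
For fixed $\bs{G}$ and $\bs{y}_0$, the index $S$ is strictly decreasing in $\epsilon\in(0,\|\bs{y}_0\|^2/K)$, and
\[
\lim_{\epsilon\to0}S=\exp\left(\frac{d_{\min}}{\kappa}\min_{d_k>d_j}\Big(\frac1{d_j}-\frac1{d_k}\Big)\right).
\]
\end{theorem}
\end{result}

Both minima are attained at consecutive distinct eigenvalues, so this is Theorem~6 of \cite{mfb}. The limit is less than $e^{1/\kappa}$, but the actual weights separate much further. To see this, we apply Proposition~\ref{prop:rounds} backwards from the collapse: with $n$ rounds left, the labels have norm at most $(n+1)\rho$.

\begin{result}
\begin{theorem}
\label{thm:last}
The number $T$ is finite, and whenever $d_k>d_j$,
\begin{equation}
\label{eq:last}
\frac{\bs{B}_{T-1}[k,k]}{\bs{B}_{T-1}[j,j]}\ \ge\ \prod_{n=1}^{T}\frac{n+a_j}{n+a_k}\ \ge\ \Big(\frac{r_0+1}{2}\Big)^{a_j-a_k}.
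\end{equation}
In particular, for fixed $\bs{G}$ and $\bs{y}_0$, this ratio tends to infinity as $\epsilon\to0$.
\end{theorem}
\end{result}

\section{Illustrative Example}
\label{sec:example}

Take any $\bs{G}$, and let $\bs{y}_0$ be an eigenvector for $d_{\min}$. By (\ref{eq:step}), all later labels are multiples of $\bs{y}_0$, so (\ref{eq:c}) is an equality in each round $i<T$. Thus
\[
c_i=\frac{d_{\min}}{r_i-1},\qquad r_{i+1}=\frac{d_{\min}}{c_i+d_{\min}}\,r_i=r_i-1,\qquad T=\lceil r_0-1\rceil .
\]
So the count in Proposition~\ref{prop:rounds}, rounded up to an integer, is attained for every $\bs{G}$ and every $r_0>1$. Inequality (\ref{eq:main}) is an equality at $t=1$. When $r_0$ is an integer, so is the first inequality in (\ref{eq:last}).

For instance, let $\bs{G}=\operatorname{diag}(1,100)$, $\epsilon=1/2$ and $\bs{y}_0=(4,0)$. The next labels are $(3,0)$, $(2,0)$ and $(1,0)$, with multipliers $1/3$, $1/2$ and $1$. To two decimals, the weight ratios after these rounds are $1.33$, $1.98$ and $3.93$, and the bounds from Theorem~\ref{thm:main} are $1.33$, $1.77$ and $2.35$. The range $t\le\underline{t}=0.03$ includes none of these rounds.

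\section{Conclusion}

The sparsification theorem of Mobahi, Farajtabar and Bartlett follows from one fact: the residual of each round has norm $\sqrt{K\epsilon}$. Because it is no larger, the labels move slowly and cannot collapse early. Because it is no smaller, the multiplier stays away from zero and the weights separate geometrically. Neither step involves the condition number.

\appendix

\section{Verifying the Closed Form}
\label{app:fit}

\begin{proof}[\bf Proof of Proposition~\ref{prop:fit}]
The square of the left side of (\ref{eq:residual}) is $\sum_k\big(\frac{c}{c+d_k}\big)^2(\bs{V}\bs{y})[k]^2$. As $c$ runs over $(0,\infty)$, it increases strictly and continuously from $0$ to $\|\bs{y}\|^2$. So it equals $\rho^2$ exactly once.

For this $c$, put $\bs{w}\triangleq(c\bs{I}+\bs{G})^{-1}\bs{y}$ and $f(\bs{x})\triangleq\bs{g}_{\bs{x}}^T\bs{w}$. Then $\bs{f}-\bs{y}=\bs{G}\bs{w}-\bs{y}=-c\bs{w}$ has norm $\rho$, so $f$ is feasible. If $f+h$ is also feasible, then
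\[
\rho^2\ge\|\bs{h}-c\bs{w}\|^2\ge\rho^2-2c\,\bs{w}^T\bs{h},
\]
so $\bs{w}^T\bs{h}\ge0$. By (\ref{eq:green}), $\langle h,f\rangle=\frac1K\bs{w}^T\bs{h}\ge0$. Hence $R(f+h)\ge R(f)+R(h)$, which exceeds $R(f)$ unless $h=0$.
\end{proof}

\section{Proofs}

\begin{proof}[\bf Proof of Proposition~\ref{prop:rounds}]
Feasibility of $f_i^*$ means $\|\bs{y}_{i+1}-\bs{y}_i\|\le\rho$, so $r_{i+1}\ge r_i-1$ by the triangle inequality. The diagonal entries of $\bs{A}_i$ lie in $(0,1)$, so $r_{i+1}\le r_i$ by (\ref{eq:step}). Finally, either $T=\infty$ or $1\ge r_T\ge r_0-T$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Let
\[
\varphi(s)\triangleq\frac{s+d_{\min}/d_j}{s+d_{\min}/d_k},
\]
which is decreasing on $s\ge0$ because $d_k>d_j$. For $i<T$, inequality (\ref{eq:c}) and then $r_i\le r_0$ give
\begin{equation}
\label{eq:oneround}
\frac{\bs{A}_i[k,k]}{\bs{A}_i[j,j]}=\frac{1+c_i/d_j}{1+c_i/d_k}=\varphi\Big(\frac{d_{\min}}{c_i}\Big)\ge\varphi(r_i-1)\ge\varphi(r_0-1).
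\end{equation}
Multiplying over $i=0,\dots,t-1$ proves (\ref{eq:main}) for $t\le T$. By Proposition~\ref{prop:rounds}, this includes every $t\le r_0-1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:index}]
Put $m\triangleq r_0-1$, which increases strictly to infinity as $\epsilon$ decreases to $0$. Then
\[
\log S=\frac1\kappa\,\min_{d_k>d_j}\int_{a_k}^{a_j}\frac{m}{m+s}\,ds .
\]
For $s\in(0,1]$, the integrand is strictly increasing in $m$ and tends uniformly to $1$. So each integral increases strictly to $a_j-a_k$. The minimum is over finitely many pairs, and both claims follow.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:last}]
For $i<T$ we have $c_i\ge d_{\min}/(r_0-1)$, so the entries of $\bs{A}_i$ are at most a constant $q<1$ that does not depend on $i$. Then $1<r_i\le q^i r_0$ for all $i<T$, which forces $T<\infty$.

By Proposition~\ref{prop:rounds}, $r_i\le r_T+(T-i)\le1+(T-i)$. The ratio in (\ref{eq:oneround}) is therefore at least $\varphi(T-i)$, and multiplying over $i<T$ gives the first inequality in (\ref{eq:last}).

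For the second, let $\theta\triangleq a_j-a_k\in(0,1)$. Since $a_k\le1$, and $1+\theta x\ge(1+x)^\theta$ for $x\ge0$ by Bernoulli's inequality,
\[
\frac{n+a_j}{n+a_k}\ge1+\frac{\theta}{n+1}\ge\Big(\frac{n+2}{n+1}\Big)^{\theta}.
\]
The product of the right side over $n=1,\dots,T$ is $\big(\frac{T+2}{2}\big)^\theta$, and $T+2\ge r_0+1$.
\end{proof}

\end{document}
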